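\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Cov}{\mathrm{Cov}}
\def\e{\varepsilon}\def\s{\sigma}\def\g{\gamma}
\def\<{\langle}\def\>{\rangle}
\def\mE{\mathbb E}\def\mP{\mathbb P}\def\mR{\mathbb R}\def\mW{\mathbb W}\def\mH{\mathbb H}
\def\cC{\mathcal C}\def\cE{\mathcal E}\def\cG{\mathcal G}\def\cK{\mathcal K}
\def\cP{\mathcal P}\def\cQ{\mathcal Q}\def\cY{\mathcal Y}\def\cZ{\mathcal Z}
\allowdisplaybreaks

\begin{document}

\title[Filtering for multiscale McKean-Vlasov particle systems]{Nonlinear filtering for McKean-Vlasov particle systems in a common fast environment: the limit filter and the threshold for averaging}
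\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonlinear filtering for $N$ slow particles with mean-field interaction that share a fast environment with time scale $\e$, when $M\le N$ of them are observed in independent white noises. The coefficients are Lipschitz, the slow part is elliptic, the fast part is dissipative and the observation function is bounded. Let $M\to\infty$, $\e\to0$ and $M\e\to\g\in[0,\infty]$. We prove that the optimal filter of an observed particle converges in law to the filter of the averaged McKean-Vlasov equation with an additional observation channel, which solves a variational problem. This holds for all but countably many $\g$ and for test functions satisfying an identifiability condition, which is automatic if the averaged observation function is injective. We deduce that there is a critical value $\g_c\in[0,\infty]$: for functionals of the path, the averaged filter is asymptotically optimal if $\g=0$ or $\g<\g_c$, and is not if $\g>\g_c$. The critical value is finite unless the observation function is additive in the slow and fast variables.
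\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$. Let $B^1,B^2,\dots$ and $W$ be independent standard Brownian motions, of dimensions $n$ and $m$, on a filtered probability space $(\Omega,\mathscr F,\{\mathscr F_t\},\mP)$. We consider the particle system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dif X^i_t=b_1(X^i_t,\mu^N_t,Z_t)\dif t+\s_1(X^i_t,\mu^N_t,Z_t)\dif B^i_t,\quad X^i_0=x_0,\quad 1\le i\le N,\\[1mm]
\dif Z_t=\frac1\e b_2(\mu^N_t,Z_t)\dif t+\frac1{\sqrt\e}\s_2(\mu^N_t,Z_t)\dif W_t,\quad Z_0=z_0,
\end{array}\right.
\end{equation}
where $X^i_t\in\mR^n$, $Z_t\in\mR^m$ and $\mu^N_t=\frac1N\sum_i\delta_{X^i_t}$. The fast part $Z$ is an environment which acts on all particles and responds to their empirical measure.

For one particle without interaction, \eqref{sys} is a classical slow-fast system, and the slow part converges to the solution of an averaged equation (see e.g. \cite{PV}). For coefficients depending on the law of the slow part, averaging was established by R\"ockner, Sun and Xie \cite{RSX}. Qiao and Wei \cite{QW} treated coefficients of exactly the form in \eqref{sys}, with the law of the slow part in place of $\mu^N_t$. As $N\to\infty$ and $\e\to0$, each particle in \eqref{sys} converges to the solution of their averaged equation, whatever the relation between $N$ and $\e$ (Lemma \ref{dec}).

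Next, suppose that $M\le N$ particles are observed:
\begin{equation}\label{obs}
Y^i_t=V^i_t+\int_0^th(X^i_s,\mu^N_s,Z_s)\dif s,\qquad 1\le i\le M,
\end{equation}
where the $V^i$ are further independent $l$-dimensional Brownian motions. For an observation process of fixed dimension, the optimal filter of the slow part is known to be close to the \emph{averaged filter}, in which $h$ and the generator are replaced by their averages. See \cite{Ku,KLS}, \cite{INPY} for the rate $\sqrt\e$, \cite{BNP} for correlated noises, and \cite{QW} for McKean-Vlasov equations. In \eqref{obs} the dimension grows. During one correlation time of $Z$, the $M$ records have a total signal-to-noise ratio of order $M\e$. If this does not vanish, they may partly reveal $Z$, and the oscillating part of $h$, which averaging discards, then carries information on each particle. We therefore let $N\to\infty$ with
\begin{equation}\label{reg}
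M=M_N\le N,\qquad M\to\infty,\qquad \e=\e_N\to0,\qquad M\e\to\g\in[0,\infty].
\end{equation}

Under the Lipschitz, ellipticity, dissipativity and boundedness assumptions of Subsection \ref{ass}, we obtain three results.

$\bullet$ The mutual information per observed particle converges to an explicit variational expression, which has a greatest maximizer $r_\g$ (Theorem \ref{T1}).

$\bullet$ For all but countably many $\g$ and for identifiable test functions, the optimal filter converges in law to the filter of the averaged equation with an additional channel described by $r_\g$ (Theorem \ref{T2}). The identifiability condition cannot be dropped.

$\bullet$ There is $\g_c\in[0,\infty]$ such that, for path functionals, the averaged filter is asymptotically optimal if $\g=0$ or $\g<\g_c$, and is not if $\g>\g_c$. Moreover, $\g_c=\infty$ exactly when $h$ is additive (Theorem \ref{T3}). Both $\g_c=0$ and $0<\g_c<\infty$ occur.

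Let us compare these results with the closest work outside filtering. When $M\e\asymp1$, the data resemble a spiked matrix with $M$ rows and $1/\e$ columns. Replica-symmetric formulas for such models were proved in \cite{Mi,BM,Re}, for finite-rank tensors by Chen, Mourrat and Xia \cite{CMX}, and for nonlinear interactions by Rossetti and Reeves \cite{RR}. Theorem \ref{T1} is a formula of this type, and its proof uses ideas from that literature. Convexity of the free energy and the existence of a greatest subgradient appear in \cite{CMX}, and an argument by endpoint tangents appears in \cite{Int}. Concentration by a weak auxiliary observation (see e.g. \cite{BM,BP,El}) and the cavity method are standard tools. At zero side information, such formulas in general give only bounds on the error of estimating one coordinate \cite[Section 2.4]{RR}. Our main results, Theorems \ref{T2} and \ref{T3}, concern the filter of the coupled system \eqref{sys} itself, with no side information. We do not obtain rates of convergence or an efficient algorithm.

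Finally, a word on motivation. Qiao and Wei introduced their filter with the estimation of large interacting systems in mind. This raises the question of whether it remains optimal when the data of the whole system are available. Two features of their model make the question nontrivial: the fast equation involves no individual particle, so it can describe a shared medium, and $h$ depends on the fast variable. Many instruments drifting in a rapidly varying flow are a natural instance (see \cite{CMT} for a related model).

Section \ref{pre} contains notation, facts on Gaussian channels and the assumptions. The results are stated in Section \ref{main} and proved in Sections \ref{pf1} and \ref{pf2}. Section \ref{exam} gives an example, and Section \ref{app} contains the coupling estimates. Throughout, $C$ denotes positive constants independent of $N$, which may change from line to line.

\section{Preliminary}\label{pre}

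\subsection{Notations}

We write $|\cdot|$ and $\<\cdot,\cdot\>$ for norms and inner products of Hilbert spaces, and $\|\cdot\|$ for the Hilbert-Schmidt norm. Let $\mW_p$ be the Wasserstein distance and $\mH=L^2([0,T],\mR^l)$. Let $\cC$ be the space of continuous paths $w:[0,T]\to\mR^n$ starting at $x_0$, with the distance given by $\|\cdot\|_\infty$. The standard Gaussian measure on $\mR^n$ is $\lambda$.

Fix $K>0$ as in Remark \ref{rem}. A \emph{sensor} is a measurable map $g:[0,T]\times\mR^n\to\ell^2$ which is bounded by $K$ and $K$-Lipschitz in $x$. We regard $\mR^l$ as a subspace of $\ell^2$. The \emph{kernel} of $g$ is $r_t(x,x')=\<g_t(x),g_t(x')\>$. For paths we write
$$g(w)=(g_t(w_t))_{t\le T},\qquad r(w,w')=\<g(w),g(w')\>=\int_0^Tr_t(w_t,w'_t)\dif t.$$
Let $\cK$ be the set of kernels of sensors, modulo null sets of times. By the Gram-Schmidt procedure along a dense sequence, $\cK$ consists of the measurable families of positive semidefinite functions with $r_t(x,x)\le K^2$ and $r_t(x,x)-2r_t(x,x')+r_t(x',x')\le K^2|x-x'|^2$. We give $\cK$ the topology of weak convergence of $r_\cdot(x,x')$ in $L^2(0,T)$ for all $x,x'$. It is convex, compact and metrizable. We write $r\preceq r'$ if $r'_t-r_t$ is positive semidefinite for a.e. $t$.

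A kernel is \emph{flat} if its sensors do not depend on $x$ for a.e. $t$. Flat kernels form a closed set, and a kernel below a flat one is flat.

Let $\cQ$ be the cone of measurable families $Q=(Q_t)$ of symmetric signed measures on $\mR^n\times\mR^n$, with uniformly bounded total variation, such that $\int\varphi\otimes\varphi\,\dif Q_t\ge0$ for all bounded measurable $\varphi$. Put
$$\<Q,r\>=\int_0^T\!\!\int r_t\,\dif Q_t\,\dif t .$$
This is nondecreasing in $r$. Discretizing space shows that $\<Q,r\>$ and $r(w,w')$ are continuous in $r$. For bounded measurable $a:[0,T]\times\mR^n\to\mR$, put $Q(a)_t=a_t\lambda\otimes a_t\lambda$. Then $r\preceq r'$ if and only if $\<Q(a),r\>\le\<Q(a),r'\>$ for all $a$. In particular, these functionals separate the points of $\cK$.

\subsection{Gaussian channels}

Let $S$ be a random element of a Polish space, with law $\mathscr L_S$, and let $H=H(S)$ be a bounded function with values in a separable Hilbert space. To \emph{observe} $H$ means to observe $Y=H+\xi$, with $\xi$ an independent white noise. Put
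$$\cE(v)=\exp\{\<v,Y\>-\tfrac12|v|^2\},\qquad \cZ=\int\cE(H)\,\dif\mathscr L_S .$$
The joint law of $S$, $\cZ$ and the posterior distribution depends on $H$ only through its kernel $k_H(S,S')=\<H(S),H(S')\>$. We set $\Psi(k_H)=\mE\log\cZ$, which is the relative entropy of $Y$ with respect to $\xi$.

Adding kernels corresponds to making several observations with independent noises. If these concern independent signals, then $\Psi$ is additive and the posterior is a product. We write $\mE_k$ for the expectation over $(S,S')$, where the \emph{replica} $S'$ is a conditionally independent copy of $S$ given an observation with kernel $k$. Functions of $S'$ carry a prime.

\begin{lemma}\label{gau}
Let $k,k'$ be kernels and let $u,v$ be bounded Hilbert-valued functions of $S$. Let $P_s$, $\Cov_s$ and $\cZ_s$ be the posterior, the posterior covariance operator and the likelihood for the kernel $k+sk_u$. Then:

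(i) $\frac{\dif}{\dif s}\Psi(k+sk_u)=\frac12\mE|P_s(u)|^2$ and $\frac{\dif}{\dif s}\mE|P_s(v)|^2=\mE\|\Cov_s(v,u)\|^2$;

(ii) $\Psi(k')\ge\Psi(k)+\frac12\mE_k[k'-k]$;

(iii) $|\Psi(k')-\Psi(k)|\le\frac12\sup\mE|k'-k|(S,S')$, where the supremum is over all couplings of two copies of $S$.
\end{lemma}

\begin{proof}
Realize the channels $sk_u$ by observing the process $su+\beta_s$, where $\beta$ is a cylindrical Brownian motion. With $I$ the innovation process, the filtering equations for a constant signal are
\begin{equation}\label{loc}
\dif\log\cZ_s=\tfrac12|P_s(u)|^2\dif s+\<P_s(u),\dif I_s\>,\qquad \dif P_s(v)=\Cov_s(v,u)\dif I_s .
\end{equation}
This gives (i). Let $k=k_{H_1}$, $k'=k_{H_2}$ and $\Phi(s,s')=\Psi(sk+s'k')$, and let $P$ be the corresponding posterior. By (i), $\nabla\Phi=\frac12\mE_{sk+s'k'}(k,k')$. Also by (i), the Hessian of $\Phi$ is half the expected Gram matrix in $L^2(P\otimes P)$ of the two functions $\<H_j-P(H_j),H_j'-P(H_j)\>$, $j=1,2$. By \eqref{loc}, these derivatives are continuous on the closed quadrant. So $\Phi$ is convex, and comparing $\Phi(0,1)$ with the tangent plane at $(1,0)$ gives (ii). Applying (ii) in both directions gives (iii).
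\end{proof}

\begin{lemma}\label{ovl}
In the setting of Lemma \ref{gau}, let $|u|\le A$ and $\tau\ge A$. Put $\Delta=\mE|P_\tau(u)|^2-\mE|P_0(u)|^2$ and $\vartheta=\max_{s\in\{0,\tau\}}\mE|\log\cZ_s-\mE\log\cZ_s|$. Then, with $C$ depending only on $A$,
$$\mE\|\Cov_0(u)\|^2\le C\sqrt\Delta,\qquad \mE\big||P_0(u)|^2-\mE|P_0(u)|^2\big|\le C\Big(\sqrt\Delta+\frac\vartheta\tau+\frac1{\sqrt\tau}\Big).$$
\end{lemma}

\begin{proof}
Let $c(s)=\mE\|\Cov_s(u)\|^2$, so that $\int_0^\tau c(s)\dif s=\Delta\le A^2$. By \eqref{loc} with $v=u$ and $v=u\otimes u$, we have $c(0)\le2c(s)+Cs$. Averaging over $s\in[0,\sqrt\Delta]$, or letting $s\to0$ if $\Delta=0$, gives the first bound. For $s\le\tau$ the martingale property gives $\mE|P_s(u)-P_0(u)|^2\le\Delta$. Hence, by \eqref{loc}, $|P_0(u)|^2$ is within $C(\sqrt\Delta+\tau^{-1/2})$ in $L^1$ of $\frac2\tau(\log\cZ_\tau-\log\cZ_0)$. The second bound follows.
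\end{proof}

\subsection{Assumptions}\label{ass}

The measure argument of the coefficients ranges over the set $\cP_2(\mR^n)$ of probability measures with finite second moment.

\begin{itemize}
\item[$(\mathbf H_1)$] The functions $b_1,\s_1,b_2,\s_2,h$ are Lipschitz for the distance $|x-x'|+\mW_1(\mu,\mu')+|z-z'|$, and $h$ is bounded.
\item[$(\mathbf H_2)$] $\s_1\s_1^*\ge cI$ for some constant $c>0$.
\item[$(\mathbf H_3)$] There is $\beta>0$ such that for all $\mu,z,z'$,
$$2\<z-z',b_2(\mu,z)-b_2(\mu,z')\>+3\|\s_2(\mu,z)-\s_2(\mu,z')\|^2\le-\beta|z-z'|^2.$$
\end{itemize}

\begin{remark}\label{rem}
We fix any $K>2\max\{\sup|h|,\mathrm{Lip}(h)\}$. Compared with \cite{QW}, we use $\mW_1$ in place of $\mW_2$, which is a stronger requirement, and we need no derivatives of the coefficients.
\end{remark}

\section{Main results}\label{main}

\subsection{The effective sensor}

For fixed $\mu$, the frozen equation
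$$\dif\zeta_s=b_2(\mu,\zeta_s)\dif s+\s_2(\mu,\zeta_s)\dif W_s$$
has a unique invariant probability measure $\nu^\mu$. Let $\bar b_1(x,\mu)$ be the $\nu^\mu$-average of $b_1$, and let $\bar\s_1(x,\mu)$ be the square root of the $\nu^\mu$-average of $\s_1\s_1^*$. The averaged equation of \cite{QW} is
\begin{equation}\label{ave}
\dif\bar X_t=\bar b_1(\bar X_t,\bar\mu_t)\dif t+\bar\s_1(\bar X_t,\bar\mu_t)\dif B_t,\qquad \bar X_0=x_0,\qquad\bar\mu_t=\mathscr L_{\bar X_t}.
\end{equation}
It has a unique solution, whose law $\bar P$ has full support in $\cC$ (see Section \ref{app}). Set $\nu_t=\nu^{\bar\mu_t}$ and
$$h_t(x,z)=h(x,\bar\mu_t,z),\qquad \bar h_t(x)=\int h_t(x,z)\nu_t(\dif z),\qquad \tilde h_t=h_t-\bar h_t .$$
Let $\bar r$ be the kernel of $\bar h$, and define $r_\infty\in\cK$ by
$$r_{\infty,t}(x,x')=\int\<\tilde h_t(x,z),\tilde h_t(x',z)\>\nu_t(\dif z).$$

We introduce two filtering problems which do not involve $N$. The first is for the slow part. Given a sensor $g$ with kernel $r$, observe
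\begin{equation}\label{lim}
\bar Y_t=V_t+\int_0^t\bar h_s(\bar X_s)\dif s,\qquad Y^g_t=V'_t+\int_0^tg_s(\bar X_s)\dif s,\qquad t\le T,
\end{equation}
where $V$ is a Brownian motion in $\mR^l$, $V'$ is a cylindrical one in $\ell^2$, and $V,V',\bar X$ are independent. Let $\Pi^r$ be the conditional law of the path $\bar X$ given \eqref{lim}, and let $\Pi^r_t$ be its marginal at time $t$. Put
$$\psi(r)=\Psi(\bar r+r),\qquad Q^r_t=\mE[\Pi^r_t\otimes\Pi^r_t].$$
By Lemma \ref{gau}, $\psi$ is nondecreasing and continuous on $\cK$.

The second problem is for the fast part. Given $Q\in\cQ$, put
\begin{equation}\label{q}
q_t(z,z')=\int\<\tilde h_t(x,z),\tilde h_t(x',z')\>Q_t(\dif x,\dif x').
\end{equation}
Let $\zeta^t$ be the stationary solution of the frozen equation with $\mu=\bar\mu_t$. For a kernel $q$ on $\mR^m$, let $\Psi_{t,L}(q)$ be the value of $\Psi$ for the signal $\zeta=\zeta^t$ and the kernel $\int_0^Lq(\zeta_s,\zeta'_s)\dif s$. Define
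$$\phi_\g(Q)=\frac1\g\int_0^T\lim_{L\to\infty}\frac{\Psi_{t,L}(\g q_t)}L\,\dif t\quad(0<\g<\infty),\qquad \phi_0=0,\qquad\phi_\infty(Q)=\tfrac12\<Q,r_\infty\>.$$
The limit exists and equals the supremum over $L$, because relative entropy with respect to a product measure is superadditive. Finally, set
\begin{equation}\label{var}
J_\g(r)=\sup_{Q\in\cQ}\big\{\tfrac12\<Q,r\>-\phi_\g(Q)\big\},\qquad f(\g)=\max_{r\in\cK}\{\psi(r)-J_\g(r)\}.
\end{equation}
The function $J_\g$ is nonnegative and lower semicontinuous, and $J_\g(0)=0$. So the maximum is attained. Rescaling $Q$ shows that $\theta J_{\theta\g}=J_\g$ for $\theta>0$.

Let $H^i_t=h(X^i_t,\mu^N_t,Z_t)$ and $\cY_t=\s\{Y^i_s:s\le t,\ i\le M\}$. Let $I_N$ be the mutual information between the solution of \eqref{sys} and the observations \eqref{obs} on $[0,T]$.

\begin{theorem}\label{T1}
Assume $(\mathbf H_1)$-$(\mathbf H_3)$. For every $\g\in[0,\infty]$, the problem \eqref{var} has a greatest maximizer $r_\g$ for the order $\preceq$. It is nondecreasing in $\g$, equals $0$ for $\g=0$, and equals $r_\infty$ for $\g=\infty$. Under \eqref{reg},
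$$\frac{I_N}M=\frac12\int_0^T\mE\big|H^1_t-\mE[H^1_t|\cY_t]\big|^2\dif t\ \longrightarrow\ \frac12\int_0^T(\bar\mu_t\otimes\nu_t)(|h_t|^2)\,\dif t-f(\g).$$
\end{theorem}

This theorem is proved in Section \ref{pf1}.

\subsection{Convergence for nonlinear filtering}

The optimal filter of the first particle is
$$\Pi^N(F)=\mE[F(X^1)|\cY_T],\qquad F\in C_b(\cC).$$
The usual filter at time $T$ is the case where $F(w)$ depends only on $w_T$.

A kernel determines its sensor only up to isometries, and the data need not reveal which isometry is the right one. The next definition accounts for this.

\begin{definition}
(i) A function $F\in C_b(\cC)$ is \emph{$r$-identifiable} if the following holds for any two sensors $g,g'$ with kernel $r$. If the maps $w\mapsto(\bar h(w),g(w))$ and $w\mapsto(\bar h(w),g'(w))$ send $\bar P$ to the same measure, then they send $F\bar P$ to the same measure.

(ii) A value $\g\in[0,\infty]$ is \emph{regular} if $\psi(r_{\theta\g})\to\psi(r_\g)$ as $\theta\uparrow1$.
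\end{definition}

By monotonicity, all but countably many $\g$ are regular. So are $0$ and $\infty$. If $\bar h_t$ is injective for a.e. $t$, then $w\mapsto\bar h(w)$ is injective. Equality of the images of $\bar P$ then forces $g(\bar X)=g'(\bar X)$ a.s., so every $F$ is identifiable.

\begin{theorem}\label{T2}
Assume $(\mathbf H_1)$-$(\mathbf H_3)$ and \eqref{reg}.

(i) If $\g$ is regular and $F$ is $r_\g$-identifiable, then $\Pi^N(F)$ converges in law to $\Pi^{r_\g}(F)$. In particular, if $\g$ is regular and $\bar h_t$ is injective for a.e. $t$, then $\Pi^N$ converges in law to $\Pi^{r_\g}$ as a random probability measure on $\cC$.

(ii) For every $\g$ and every $F\in C_b(\cC)$,
$$\liminf_{N\to\infty}\mE|F(X^1)-\Pi^N(F)|^2\ge\mE|F(\bar X)-\Pi^{r_\g}(F)|^2 .$$
\end{theorem}

The averaged filter of \cite{QW}, applied to the record of the first particle and extended to path functionals, is $\bar\Pi^N(F)=\bar\rho(F)/\bar\rho(1)$, where
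$$\bar\rho(F)=\int F(w)\exp\Big\{\int_0^T\<\bar h_t(w_t),\dif Y^1_t\>-\frac12\int_0^T|\bar h_t(w_t)|^2\dif t\Big\}\bar P(\dif w).$$
Its excess mean square error is $\mE|\Pi^N(F)-\bar\Pi^N(F)|^2$. Define
$$\g_c=\sup\{\g\ge0:\ r_\g\text{ is flat}\}.$$

\begin{theorem}\label{T3}
Assume $(\mathbf H_1)$-$(\mathbf H_3)$ and \eqref{reg}.

(i) If $r_\g$ is flat, in particular if $\g=0$ or $\g<\g_c$, then $\mE|\Pi^N(F)-\bar\Pi^N(F)|^2\to0$ for all $F\in C_b(\cC)$.

(ii) If $\g>\g_c$, then $\liminf_N\mE|\Pi^N(F)-\bar\Pi^N(F)|^2>0$ for some $F\in C_b(\cC)$.

(iii) We have $\g_c=\infty$ if and only if $h$ is additive, in the sense that for a.e. $t$ and all $z\in\operatorname{supp}\nu_t$, $\tilde h_t(x,z)$ does not depend on $x$.

(iv) If $\s_2$ is bounded and $\Pi^0_t(\tilde h_t(\cdot,z))=0$ a.s. for all $t\le T$ and $z$, then $\g_c\ge c/T$, where $c>0$ does not depend on $T$.
\end{theorem}

Both $r_\g$ and $\g_c$ may depend on the horizon $T$. Theorems \ref{T2} and \ref{T3} are proved in Section \ref{pf2}.

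\section{Proof of Theorem \ref{T1}}\label{pf1}

The proof has three parts. In Subsection \ref{s41} we compare \eqref{sys} with a system having independent components. In Subsection \ref{s42} we bound the relative entropy of the data from below. In Subsection \ref{s43} we prove the matching upper bound and identify $r_\g$.

\subsection{Some estimates for a decoupled system}\label{s41}

\begin{lemma}\label{dec}
On an extension of the probability space there are independent processes $\bar X^1,\dots,\bar X^N$ with law $\bar P$, and processes $\bar Z$ and $Z^L$, $L\in\mathbb N$, independent of them, with the following properties.

(i) We have $\sup_t\mE|Z_t|^2\le C$ and
$$\max_i\mE\|X^i-\bar X^i\|_\infty+\sup_t\mE\big[\mW_1(\mu^N_t,\bar\mu_t)+|Z_t-\bar Z_t|\big]\to0.$$

(ii) Let $t_j=jL\e$. The pieces of $Z^L$ on the blocks $[t_j,t_{j+1})$ are independent, and the $j$-th has the law of $\zeta^{t_j}_{(t-t_j)/\e}$. Moreover, $\limsup_N\int_0^T\mE|Z_t-Z^L_t|\dif t\le C/L$.

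(iii) For bounded continuous $G$, $\int_0^TG(t,Z_t)\dif t\to\int_0^T\nu_t(G(t,\cdot))\dif t$ in probability.
\end{lemma}

The proof is in the Appendix. From now on the signal $S$ comprises all these processes. We use the following observation repeatedly.

\medskip
\noindent(U) Suppose that random functions of one or two paths are uniformly bounded and uniformly Lipschitz, and tend to $0$ in probability at each fixed argument. Then they do so uniformly on compact sets. Hence they tend to $0$ in $L^1$ at any random arguments with tight laws, however these depend on the functions.
\medskip

Put
$$\tilde H(w)=(\tilde h_t(w_t,Z_t))_{t\le T}\in\mH,\qquad R_t(x,x')=\<\tilde h_t(x,Z_t),\tilde h_t(x',Z'_t)\>.$$
By Lemma \ref{dec},
\begin{equation}\label{orth}
H^i-\bar h(X^i)-\tilde H(X^i)\to0,\qquad \<\bar h(w),\tilde H(w')\>\to0\quad\text{in probability}.
\end{equation}
So (U) gives, uniformly over $i$ and over all couplings of $S$ and $S'$,
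\begin{equation}\label{split}
\mE\big|\<H^i,H^{i\prime}\>-(\bar r+R)(X^i,X^{i\prime})\big|\to0 .
\end{equation}
For $r\in\cK$ and $Q\in\cQ$, consider the kernels
$$k=\sum_{i\le M}\<H^i,H^{i\prime}\>,\qquad k^r=\sum_{i\le M}(\bar r+r)(X^i,X^{i\prime}),$$
$$k_Q=M\<Q,R\>=M\int_0^Tq_t(Z_t,Z'_t)\dif t .$$
The first is the kernel of the data \eqref{obs}. Put $f_N(Q)=\frac1M\Psi(k+k_Q)$.

\begin{lemma}\label{lin}
We have $\frac1M\Psi(k^r+k_Q)\to\psi(r)+\phi_\g(Q)$. Also, $\phi_\g(Q)\to\phi_\infty(Q)$ as $\g\to\infty$.
\end{lemma}

\begin{proof}
The $q_t$ are uniformly bounded and uniformly Lipschitz. They therefore lie in a compact convex set for the norm $\|q\|_*=\sup|q(z,z')|/(1+|z|+|z'|)$. Let $q^j$ be the average of $q_t$ over the $j$-th block, and let $j(t)$ be the index of the block containing $t$. Then $\int_0^T\|q_t-q^{j(t)}\|_*\dif t\to0$.

Replace $X^i$ by $\bar X^i$, $Z$ by $Z^L$ and $q_t$ by $q^{j(t)}$, and discard the last incomplete block. By Lemma \ref{gau}(iii), this changes $\frac1M\Psi$ by at most $C/L+o(1)$. By independence, the new value is
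$$\psi(r)+\sum_jL\e\,\frac{\Psi_{t_j,L}(sq^j)}{sL},\qquad s=M\e .$$
By \eqref{con}, stationary solutions can be coupled so that $\mE|\zeta^t_u-\zeta^{t'}_u|\le C\mW_1(\bar\mu_t,\bar\mu_{t'})$ for all $u$. Hence, by Lemma \ref{gau}(iii), $\Psi_{t,L}(sq)/(sL)$ is uniformly continuous in $(t,q)$, uniformly in $s$. The sum is therefore $\int_0^T\Psi_{t,L}(sq_t)/(sL)\,\dif t+o(1)$. For $0<\g<\infty$, let $N\to\infty$ and then $L\to\infty$.

For the endpoints, Lemma \ref{gau}(i) shows that $\Psi(sk_u)/s$ increases from $\frac12|\mE u|^2$ to $\frac12\mE|u|^2$ as $s$ goes from $0$ to $\infty$. Since $\tilde h_t$ is centered, $\Psi_{t,L}(sq_t)/(sL)$ thus increases from $0$ to $\frac12\int q_t(z,z)\nu_t(\dif z)$, for every $L$. This gives the cases $\g=0,\infty$. It also gives the last claim, since the limit in $L$ is a supremum.
\end{proof}

Let $\Lambda\in\cQ$ be the image of $\lambda$ on the diagonal, constant in time. Put
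$$U=(\tilde h_t(x,Z_t))_{t,x}\in L^2(\dif t\otimes\lambda),\qquad u^a=\Big(\int a_t(x)\tilde h_t(x,Z_t)\lambda(\dif x)\Big)_{t\le T}\in\mH .$$
Then $k_\Lambda=Mk_U$ and $k_{Q(a)}=Mk_{u^a}$. If $|a|\le1$, then $u^a$ is the image of $U$ under a linear contraction, so $k_\Lambda-k_{Q(a)}$ is a kernel.

\begin{lemma}\label{conc}
Let $\vartheta_N$ be the supremum of $\frac1M\mE|\log\cZ-\mE\log\cZ|$ over the kernels $k+\eta k_\Lambda+\delta k_{Q(a)}$ with $\eta,\delta\in[0,1]$ and $|a|\le1$. Then $\vartheta_N\to0$.
\end{lemma}

\begin{proof}
Let $H=(H^1,\dots,H^M,\sqrt{\eta M}\,U,\sqrt{\delta M}\,u^a)$. Write $\log\cZ=G(H+\xi)$, where $G(y)=\log\int e^{\<H,y\>-|H|^2/2}\dif\mathscr L_S$. By the Gaussian Poincar\'e inequality, $G(v+\xi)$ has variance at most $\sup|H|^2\le CM$ for each $v$. Its mean $\bar G(v)$ satisfies
$$|\bar G(v)-\bar G(v')|\le\sup_S|\<H(S),v-v'\>| .$$
Let $H^L$ be obtained from $H$ by substituting $\bar X^i,\bar\mu,Z^L$ for $X^i,\mu^N,Z$. Then $\mE|\bar G(H)-\bar G(H^L)|\le M(C/L+o(1))$. Resampling one $\bar X^i$ changes $\bar G(H^L)$ by at most $C$. Resampling one block of $Z^L$ changes it by at most $CML\e$. By the Efron-Stein inequality, its variance is at most $CM+CM^2L\e$. Thus $\limsup_N\vartheta_N\le C/L$ for every $L$.
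\end{proof}

\subsection{The lower bound}\label{s42}

\begin{lemma}\label{low}
For all $r\in\cK$ and $Q\in\cQ$,
$$\liminf_Nf_N(Q)\ge\psi(r)+\phi_\g(Q^r+Q)-\tfrac12\<Q^r,r\>\ge\psi(r)-J_\g(r)+\tfrac12\<Q,r\>.$$
\end{lemma}

\begin{proof}
Let $k_0$ and $\bar R$ be $k^r+k_{Q^r+Q}$ and $R$, with $\bar X^i,\bar Z$ in place of $X^i,Z$. By Lemmas \ref{gau}(iii) and \ref{lin}, $\frac1M\Psi(k_0)\to\psi(r)+\phi_\g(Q^r+Q)$. By \eqref{split} and Lemma \ref{dec}(i),
$$\tfrac1M\mE_{k_0}[k+k_Q-k_0]=\mE_{k_0}\big[\bar R(\bar X^1,\bar X^{1\prime})-\<Q^r,\bar R\>-r(\bar X^1,\bar X^{1\prime})\big]+o(1).$$
Under $\mE_{k_0}$, the pair $(\bar X^1,\bar X^{1\prime})$ is independent of $(\bar Z,\bar Z')$ and has marginal $Q^r_t$ at time $t$. So the first two terms cancel, and the third contributes $-\<Q^r,r\>$. Lemma \ref{gau}(ii) gives the first inequality. The second follows from the definition of $J_\g$.
\end{proof}

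\subsection{The upper bound and the greatest maximizer}\label{s43}

Let $\cY^\eta$ be generated by $\cY_T$ and an auxiliary observation with kernel $\eta k_\Lambda$. As in the proof of Lemma \ref{gau}, we realize these $\s$-fields so that they increase with $\eta$. Define the random sensor
$$g^{N,\eta}_t(x)=\mE[\tilde h_t(x,Z_t)|\cY^\eta],$$
and let $r^{N,\eta}\in\cK$ be its kernel. Note that $\<Q(a),r^{N,\eta}\>=|\mE[u^a|\cY^\eta]|^2$. Hence $\mE r^{N,\eta}$ is nondecreasing in $\eta$.

\begin{proposition}\label{key}
We have $f_N(0)\to f(\g)$, and \eqref{var} has a greatest maximizer $r_\g$. There is a sequence $\eta_N\to0$, which can be chosen above any given sequence tending to $0$, such that
$$r^{N,\eta_N}\to r_\g\ \text{ in probability},\qquad \mE\|\Cov(\tilde H(w)|\cY^{\eta_N})\|^2\to0\ \text{ for all }w\in\cC.$$
\end{proposition}

\begin{proof}
{\bf Step 1.} We choose $\eta_N$ and prove concentration.

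Take any $\delta_N\to0$ with $\vartheta_N/\delta_N\to0$ and $M\delta_N\to\infty$. The function $e(\eta)=\mE|\mE[U|\cY^\eta]|^2$ is bounded and nondecreasing. So there is $\eta_N\in[\sqrt{\delta_N},2\sqrt{\delta_N}]$ with $e(\eta_N+\delta_N)-e(\eta_N)\le C\sqrt{\delta_N}$. Write $r^N=r^{N,\eta_N}$.

For $|a|\le1$, apply Lemma \ref{ovl} with base kernel $k+\eta_Nk_\Lambda$, $u=u^a$ and $\tau=M\delta_N$. Since $k_\Lambda-k_{Q(a)}$ is a kernel, Lemma \ref{gau}(i) gives
$$\Delta\le\mE\big|\mE[u^a|\cY^{\eta_N+\delta_N}]-\mE[u^a|\cY^{\eta_N}]\big|^2\le e(\eta_N+\delta_N)-e(\eta_N)\to0.$$
Therefore, by homogeneity, for every bounded $a$,
\begin{equation}\label{c1}
\mE\big|\<Q(a),r^N\>-\<Q(a),\mE r^N\>\big|\to0,\qquad\mE\|\Cov(u^a|\cY^{\eta_N})\|^2\to0 .
\end{equation}
If $a_t\lambda$ is the uniform law on a small ball around $w_t$, then $u^a$ is uniformly close to $\tilde H(w)$. This proves the claim on covariances.

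Two conditionally independent bounded vectors whose conditional covariances tend to $0$ in Hilbert-Schmidt norm have an inner product close in $L^2$ to that of their conditional means. Hence, for replicas given $\cY^{\eta_N}$,
\begin{equation}\label{c2}
R(w,w')-r^N(w,w')\to0\quad\text{in probability}.
\end{equation}

{\bf Step 2.} We prove that $f_N(0)\to f(\g)$ and that every limit point of $\mE r^N$ is a maximizer.

Let $\mE r^N\to r$ along a subsequence, and work along it. By \eqref{c1} and the compactness of $\cK$, $r^N\to r$ in probability. Put $k_1=k+\eta_Nk_\Lambda$. By \eqref{split}, \eqref{c2} and (U), $\frac1M\mE_{k_1}[k^r-k_1]\to0$. Also $\frac1M\mE_{k_1}[k_Q]=\<Q,\mE r^N\>\to\<Q,r\>$, and $\Psi(k_1)\ge\Psi(k)$. Lemma \ref{gau}(ii) for the kernels $k_1$ and $k^r+k_Q$, together with Lemma \ref{lin}, gives
$$\psi(r)+\phi_\g(Q)\ge\limsup f_N(0)+\tfrac12\<Q,r\>\qquad\text{for all }Q\in\cQ .$$
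Thus $\limsup f_N(0)\le\psi(r)-J_\g(r)\le f(\g)$. By Lemma \ref{low}, $\liminf f_N(0)\ge f(\g)$. Both claims follow.

{\bf Step 3.} We identify the limit of $r^N$.

Let $r$ be any maximizer, and fix $\eta>0$ and $|a|\le1$. By Lemma \ref{gau}(ii) and (i),
$$f_N(\eta Q(a))-f_N(0)\le\tfrac\eta2\,\mE_{k+\eta k_{Q(a)}}\<Q(a),R\>\le\tfrac\eta2\<Q(a),\mE r^{N,\eta}\>.$$
By Lemma \ref{low} and Step 2, the lower limit of the left side is at least $\frac\eta2\<Q(a),r\>$. So every limit point of $\mE r^{N,\eta}$ lies in the closed set $\mathcal U\subset\cK$ of kernels that dominate all maximizers. A diagonal argument gives $\bar\eta_N\to0$ such that the distance from $\mE r^{N,\bar\eta_N}$ to $\mathcal U$ tends to $0$.

In Step 1, choose $\sqrt{\delta_N}$ above $\bar\eta_N$ and above the given sequence. By monotonicity in $\eta$ and Step 2, every limit point of $\mE r^N$ is then a maximizer lying in $\mathcal U$. There is at most one such kernel, namely the greatest maximizer $r_\g$. Hence $r^N\to r_\g$ in probability.
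\end{proof}

{\bf Proof of Theorem \ref{T1}.} Proposition \ref{key} gives the existence of $r_\g$. Let $\g'<\g$. Choose $M'\le M$ with $M'\to\infty$ and $M'\e\to\g'$, and apply the proposition to $M'$ and $M$ with $\eta'_N\le\eta_N$. The second observation is more informative than the first. So Lemma \ref{gau}(i) with $v=u^a$ gives $r_{\g'}\preceq r_\g$.

We have $J_0(r)=\infty$ for $r\ne0$. Also $J_\infty(r)=0$ if $r\preceq r_\infty$, and $J_\infty(r)=\infty$ otherwise. Since $\psi$ is nondecreasing, this identifies the two endpoints.

Finally, Duncan's theorem \cite{Du} states that $I_N$ is half the integrated mean square filtering error of $(H^1,\dots,H^M)$. With exchangeability, this is the identity in the theorem. Moreover $I_N=\frac M2\mE|H^1|^2-\Psi(k)$, and $\mE|H^1|^2\to\int_0^T(\bar\mu_t\otimes\nu_t)(|h_t|^2)\dif t$ by Lemma \ref{dec} and (U). \qed

\section{Proofs of Theorems \ref{T2} and \ref{T3}}\label{pf2}

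In Subsection \ref{s51} we find the limit of the filter when the auxiliary observation is available. In Subsection \ref{s52} we remove this observation. In Subsection \ref{s53} we study the threshold.

\subsection{The filter with the auxiliary observation}\label{s51}

Let $\cG=\s\{Y^2,\dots,Y^M\}$. Proposition \ref{key} applies to these $M-1$ observations. Let $\cG^+$ be $\cG$ enlarged by the auxiliary observation that it provides. Put $g^N_t(x)=\mE[\tilde h_t(x,Z_t)|\cG^+]$, with kernel $r^N$. By that proposition and \eqref{orth}, in probability,
\begin{equation}\label{inp}
r^N\to r_\g,\qquad\|\Cov(\tilde H(w)|\cG^+)\|\to0,\qquad\<\bar h(w),g^N(w')\>\to0 .
\end{equation}

\begin{lemma}\label{cav}
The conditional law $p^N$ of $X^1$ given $\cG^+$ converges weakly to $\bar P$, in probability.
\end{lemma}

This is proved in the Appendix. Let $\cE$ now be formed with $Y^1$, and put $\dif\mP^*=\cE(H^1)^{-1}\dif\mP$. Under $\mP^*$, $Y^1$ is a Brownian motion independent of $S$ and of the observations generating $\cG^+$, whose joint law is unchanged. Define
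\begin{gather*}
\rho^+(F)=\mE^*[F(X^1)\cE(H^1)|\cG^+,Y^1],\qquad \rho(F)=\mE^*[\rho^+(F)|\cG,Y^1],\\
\hat\rho(F)=\int F(w)\,\cE\big(\bar h(w)+g^N(w)\big)\bar P(\dif w).
\end{gather*}
These variables have moments of every order under $\mP^*$, bounded uniformly in $N$. By the Kallianpur-Striebel formula, $\Pi^N(F)=\rho(F)/\rho(1)$.

For a sensor $g$, let $\rho^g(F)=\int F(w)\,\cE\big((\bar h(w),g(w))\big)\bar P(\dif w)$ be the unnormalized filter of \eqref{lim}. Here $\cE$ is formed with $(\bar Y,Y^g)$, and we work under the measure that makes this pair pure noise. We often use the identity
\begin{equation}\label{ee}
\mE^*[\cE(v)\cE(v')]=e^{\<v,v'\>}\qquad\text{for deterministic }v,v'.
\end{equation}

\begin{lemma}\label{plus}
For $F\in C_b(\cC)$, $\mE^*|\rho^+(F)-\hat\rho(F)|^2\to0$. Under $\mP^*$, the pair $(\rho^+(F),\rho^+(1))$ converges in law to $(\rho^g(F),\rho^g(1))$, where $g$ is any sensor with kernel $r_\g$.
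\end{lemma}

\begin{proof}
Put $\chi(w)=\tilde H(w)-g^N(w)$ and $\hat H=\bar h(X^1)+g^N(X^1)$. By \eqref{orth}, $H^1-\hat H-\chi(X^1)\to0$. Take a replica $S'$ given $\cG^+$. If $v$ is a bounded vector measurable with respect to $\cG^+$ and $S'$, then
$$\mE\<\chi(w),v\>^2\le C\,\mE\|\Cov(\tilde H(w)|\cG^+)\|\to0.$$
By (U) we may put $w=X^1$. The same holds with $S$ and $S'$ exchanged. Hence $\<H^1,H^{1\prime}\>$, $\<H^1,\hat H'\>$ and $\<\hat H,\hat H'\>$ differ by terms tending to $0$ in probability.

Let $\check\rho(F)$ be $\hat\rho(F)$ with $p^N$ in place of $\bar P$. By \eqref{ee},
$$\mE^*|\rho^+(F)-\check\rho(F)|^2=\mE\Big[F(X^1)F(X^{1\prime})\big(e^{\<H^1,H^{1\prime}\>}-2e^{\<H^1,\hat H'\>}+e^{\<\hat H,\hat H'\>}\big)\Big]\to0 .$$
Let $\hat k(w,w')=\<\bar h(w)+g^N(w),\bar h(w')+g^N(w')\>$. Then
$$\mE^*|\check\rho(F)-\hat\rho(F)|^2=\mE\int F(w)F(w')e^{\hat k(w,w')}(p^N-\bar P)^{\otimes2}(\dif w,\dif w').$$
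This tends to $0$ by Lemma \ref{cav}, because the integrands are uniformly bounded and equicontinuous.

By \eqref{inp}, $\hat k\to\bar r+r_\g$ pointwise in probability. In $\hat\rho$ and $\rho^g$, replace $\bar P$ by the empirical measure of $p$ independent samples from it. This causes an error of at most $C/\sqrt p$ in $L^2$. Given the samples and $\cG^+$, the law of the resulting pair is a continuous function of the $p\times p$ matrix of values of the kernel. Letting $N\to\infty$ and then $p\to\infty$ gives the convergence in law.
\end{proof}

\subsection{Removal of the auxiliary observation}\label{s52}

\begin{lemma}\label{one}
If $\g$ is regular, then $\mE^*|\rho^+(1)-\rho(1)|^2\to0$.
\end{lemma}

\begin{proof}
Let $\Psi_j$ be the relative entropy of $(Y^1,\dots,Y^j)$ with respect to Wiener measure. By the chain rule and exchangeability, $\Psi_j-\Psi_{j-1}$ is the mean relative entropy of the conditional law of $Y^1$ given $Y^2,\dots,Y^j$. By convexity of relative entropy, this is nondecreasing in $j$. For $j=M$ it equals $\mE^*[\rho(1)\log\rho(1)]$.

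Let $0<\theta<1$ and $M'=\lfloor\theta M\rfloor$. By Proposition \ref{key},
$$\liminf_N\mE^*[\rho(1)\log\rho(1)]\ge\lim_N\frac{\Psi_M-\Psi_{M'}}{M-M'}=\frac{f(\g)-\theta f(\theta\g)}{1-\theta}\ge\psi(r_{\theta\g}).$$
In the last step we used $f(\g)\ge\psi(r_{\theta\g})-J_\g(r_{\theta\g})$ and $\theta J_{\theta\g}=J_\g$. By regularity, the lower limit is at least $\psi(r_\g)$.

On the other hand, Lemma \ref{plus} and the moment bounds give $\mE^*[\rho^+(1)\log\rho^+(1)]\to\psi(r_\g)$. The difference of the two expectations is the relative entropy of $\rho^+(1)\mP^*$ with respect to $\rho(1)\mP^*$, which therefore tends to $0$. Pinsker's inequality gives convergence in $L^1$, and the moment bounds give it in $L^2$.
\end{proof}

{\bf Proof of Theorem \ref{T2}.} (i) For two sensors $g,g'$, let $D_F(g,g')$ be the squared $L^2$ distance between $\rho^g(F)$ and $\rho^{g'}(F)$, formed with the same noise. By \eqref{ee},
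\begin{multline*}
D_F(g,g')=\int F(w)F(w')e^{\bar r(w,w')}\\
\times\big(e^{\<g(w),g(w')\>}-2e^{\<g(w),g'(w')\>}+e^{\<g'(w),g'(w')\>}\big)\bar P(\dif w)\bar P(\dif w').
\end{multline*}
Pairing $\rho^g(F)$ with $\cE(v)$ gives the Laplace transform of the image of $F\bar P$ under $(\bar h,g)$. Hence $D_F(g,g')=0$ if and only if the two images of $F\bar P$ coincide. So identifiability says that $D_1(g,g')=0$ implies $D_F(g,g')=0$ whenever $g$ and $g'$ both have kernel $r_\g$.

A pair of sensors has a joint kernel on two disjoint copies of $\mR^n$. As with $\cK$, these joint kernels form a compact set, on which $D_1$ and $D_F$ are continuous. Consequently, for each $\delta>0$ there is $\delta'>0$ with the following property:
\begin{equation}\label{cpt}
\begin{gathered}
\text{if the kernels of $g$ and $g'$ are within $\delta'$ of $r_\g$ and $D_1(g,g')<\delta'$,}\\
\text{then }D_F(g,g')<\delta.
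\end{gathered}
\end{equation}

Under $\mP^*$, let $g^{N\prime}$ be a conditionally independent copy of $g^N$ given $\cG$, with the pair independent of $Y^1$. Let $\hat\rho'$ be the corresponding version of $\hat\rho$. By \eqref{inp}, \eqref{ee} and Lemma \ref{plus}, for every $F\in C_b(\cC)$,
\begin{align*}
\mE^* D_F(g^N,g^{N\prime})&=\mE^*|\hat\rho(F)-\hat\rho'(F)|^2+o(1)\\
&=2\,\mE^*\big|\hat\rho(F)-\mE^*[\hat\rho(F)|\cG,Y^1]\big|^2+o(1)\\
&=2\,\mE^*|\rho^+(F)-\rho(F)|^2+o(1).
\end{align*}
By Lemma \ref{one}, this tends to $0$ for $F=1$. By \eqref{inp} and \eqref{cpt}, it then tends to $0$ for every identifiable $F$. So $(\rho(F),\rho(1))$ has the limit law given in Lemma \ref{plus}. For $\varphi\in C_b(\mR)$ we obtain
$$\mE\varphi(\Pi^N(F))=\mE^*\Big[\rho(1)\,\varphi\Big(\frac{\rho(F)}{\rho(1)}\Big)\Big]\to\mE\varphi(\Pi^{r_\g}(F)).$$
If all $F$ are identifiable, convergence of the random measures follows from linearity in $F$ and the tightness of $X^1$.

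(ii) In the same way, Lemma \ref{plus} shows that $\mE[F(X^1)|\cG^+,Y^1]=\rho^+(F)/\rho^+(1)$ converges in law to $\Pi^{r_\g}(F)$, for all $F$ and $\g$. Its second moment is at least that of $\Pi^N(F)$. Since $\mE F(X^1)^2\to\mE F(\bar X)^2$, the claim follows. \qed

\subsection{The threshold}\label{s53}\

{\bf Proof of Theorem \ref{T3}.} (i) Fix $w^0\in\cC$. If $r_\g$ is flat, then \eqref{inp} gives $g^N(w)-g^N(w^0)\to0$ in probability for each $w$. By \eqref{inp}, \eqref{ee} and Lemma \ref{plus}, $\rho^+(F)-\cE(g^N(w^0))\bar\rho(F)\to0$ in $L^2(\mP^*)$ for every $F$. Therefore
$$\mE|\Pi^N(F)-\bar\Pi^N(F)|=\mE^*|\rho(F)-\bar\Pi^N(F)\rho(1)|\le\mE^*|\rho^+(F)-\bar\Pi^N(F)\rho^+(1)|\to0 .$$
Both filters are bounded, so the convergence holds in $L^2$.

(ii) Choose a regular $\g'\in(\g_c,\g)$. Let $g$ be a sensor with kernel $r=r_{\g'}$, which is not flat. Put $\bar g=\int g\,\dif\bar P$ and
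$$F(w)=\int\<g(w)-\bar g,g(w')-\bar g\>^2\bar P(\dif w').$$
This function depends on $g$ only through $r$. It also has the form $\Theta(g(w))$, where $\Theta$ depends only on the law of $g(\bar X)$. Hence it is $r$-identifiable.

We show that $F$ is not $\bar P$-a.s. constant. It extends to a function on $L^1([0,T],\mR^n)$ which is Lipschitz, and $\cC$ is dense in this space. Divide $[0,T]$ into $p$ equal intervals, and let the random path $w$ follow an independent copy of $\bar X$ on each. For fixed $w'$, the inner product above is then a sum of $p$ independent centered terms of size $O(1/p)$. So $\mE F(w)\le C/p$, and $\inf_\cC F=0$. If $F$ were a.s. constant, it would vanish identically, since $\bar P$ has full support. Then $g(\bar X)$ would have zero covariance, so $g(w)=\bar g$ on $\cC$ and hence on $L^1$. This would make $r$ flat.

Let $e_r=\mE|F(\bar X)-\Pi^r(F)|^2$. We claim that $e_r<e_0$. Otherwise $\Pi^r(F)=\Pi^0(F)$ a.s., where $\Pi^0$ is the posterior given $\bar Y$. For a.e. $\bar Y$ we would then have
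$$\int\big(F(w)-\Pi^0(F)\big)\cE(g(w))\,\Pi^0(\dif w)=0\qquad\text{for a.e. }Y^g.$$
By the Laplace transform argument, $g$ would send $(F-\Pi^0(F))\Pi^0$ to zero. As $F=\Theta\circ g$ and $\Pi^0$ is equivalent to $\bar P$, $F$ would be a.s. constant. This proves the claim.

Using only the first $\lfloor\g'/\e\rfloor$ observations, Theorem \ref{T2}(i) gives
$$\limsup_N\mE|F(X^1)-\Pi^N(F)|^2\le e_r.$$
It remains to show that $\mE|F(X^1)-\bar\Pi^N(F)|^2\to e_0$. Let $G\in C_b(\cC)$ and let $v\in\mH$ be continuous. By Lemma \ref{dec} and (U),
$$\mE^*[G(X^1)\cE(H^1)\cE(v)]=\mE[G(X^1)e^{\<H^1,v\>}]\to\int G(w)e^{\<\bar h(w),v\>}\bar P(\dif w).$$
These $\cE(v)$ are total in $L^2$ of Wiener measure. So the bounded sequence $\mE^*[G(X^1)\cE(H^1)|Y^1]$ converges weakly in that space to $\bar\rho(G)$. Now $\bar\Pi^N(F)$ is a fixed bounded function of $Y^1$. Taking $G=1,F,F^2$ gives the required limit.

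(iii) Additivity means that $r_\infty$ is flat. In that case every $r_\g$ is flat. Conversely, let $\g_c=\infty$ and let $r$ be a limit point of $r_\g$ as $\g\to\infty$. Then $r$ is flat and $r\preceq r_\infty$. By Lemmas \ref{low} and \ref{lin} and Proposition \ref{key},
$$\psi(r_\g)\ge f(\g)\ge\psi(r_\infty)+\phi_\g(Q^{r_\infty})-\phi_\infty(Q^{r_\infty})\to\psi(r_\infty).$$
So $\psi(r)=\psi(r_\infty)$. Let $g$ be a sensor with kernel $r_\infty-r$, and apply Lemma \ref{gau}(i) with $k=\bar r+r$ and $u=g(\bar X)$. We get $P_s(u)=0$ for $s\in[0,1]$, and then $\Cov_s(u)=0$. Thus $u=0$ a.s. By full support, $r_\infty=r$, which is flat.

(iv) Put $[r]=\sup_{w\in\cC}r(w,w)$, which is positive if $r\ne0$. By Lemma \ref{gau}(i) and Taylor's formula,
\begin{equation}\label{tay}
\psi(r)\le\psi(0)+\tfrac12\<Q^0,r\>+\tfrac14[r]^2 .
\end{equation}
Take $Q_t=Q^0_t+\theta\,\delta_{w_t}\otimes\delta_{w_t}$ with $\theta>0$. By hypothesis, $Q^0$ does not contribute to \eqref{q}. So $q_t(z,z')=\theta\<v(z),v(z')\>$ with $v=\tilde h_t(w_t,\cdot)$.

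By \eqref{con} and Lemma \ref{gau}(iii), starting the frozen equation at $z_0$ rather than in equilibrium changes $\Psi_{t,L}(\g q_t)$ by $O(1)$ as $L\to\infty$. Let $\zeta,\zeta'$ be independent solutions from $z_0$, and put $G=\int_0^L\<v(\zeta_s),v(\zeta'_s)\>\dif s$. Jensen's inequality and \eqref{ee} give
$$\Psi_{t,L}(\g q_t)\le\log\mE e^{\g\theta G}+O(1).$$
By \cite[Theorem 5.6]{DGW}, the law of a dissipative diffusion with bounded diffusion coefficient, started at a point, satisfies Talagrand's inequality $T_2$ for the $L^2([0,L])$ distance. Its constant depends only on the dissipativity constant and on that bound. Applied to $(\zeta,\zeta')$, it gives $\log\mE e^{s(G-\mE G)}\le Cs^2\mathrm{Lip}(G)^2\le C_0s^2L$, with $C_0$ independent of $t$ and $T$. Since $\nu_t(v)=0$, we have $\mE G=O(1)$.

Hence $\phi_\g(Q)\le C_0T\g\theta^2$. Optimizing over $\theta$ and $w$ gives
$$J_\g(r)\ge\tfrac12\<Q^0,r\>+\frac{[r]^2}{16C_0T\g}.$$
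By \eqref{tay}, $0$ is the only maximizer when $4C_0T\g<1$. \qed

\section{An example}\label{exam}

Let $n=m=l=1$ and $\mathrm m_t=\frac1N\sum_jX^j_t$. Consider
$$\left\{\begin{array}{l}
\dif X^i_t=(\mathrm m_t-X^i_t+Z_t)\dif t+\dif B^i_t,\qquad X^i_0=x_0,\\[1mm]
\dif Z_t=\frac1\e(\mathrm m_t-x_0-Z_t)\dif t+\sqrt{2/\e}\,\dif W_t,\qquad Z_0=0,\\[1mm]
\dif Y^i_t=\sin X^i_t\,\sin Z_t\,\dif t+\dif V^i_t .
\end{array}\right.$$
Assumptions $(\mathbf H_1)$-$(\mathbf H_3)$ hold. The process $\bar X$ is an Ornstein-Uhlenbeck process with mean $x_0$, and $\nu_t$ is the standard Gaussian law. So $\bar h=0$, $\psi(0)=0$, and the averaged filter ignores the data.

Since $r_\g\preceq r_\infty$, we have $r_{\g,t}(x,x')=c_t\sin x\sin x'$ for some $c_t\ge0$. This kernel is flat only if $c=0$. Its sensors are $g_t(x)=e_t\sin x$ with $|e_t|^2=c_t$. A Gaussian computation shows that $\Gamma(s,t)=\Cov(\sin\bar X_s,\sin\bar X_t)$ is positive for $s,t>0$. If $c\ne0$, then taking $e_t=\sqrt{c_t}$ shows that $\sin\bar X_T$ is correlated with $Y^g_T$. So $\Pi^{r_\g}_T(\sin)$ is not a.s. constant.

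\medskip
(a) Suppose that $\sin x_0\ne0$. Then $\mE\sin\bar X_t\ne0$ for all $t$, and Lemma \ref{low} gives $f(\g)\ge\phi_\g(Q^0)>0$ for all $\g>0$. Thus $\g_c=0$. The mean of $g(\bar X)$ determines $e$, so every $F$ is identifiable. For every regular $\g>0$, $\Pi^N$ converges in law to $\Pi^{r_\g}$. In the limit it estimates $\sin X^1_T$ strictly better than the averaged filter.

\medskip
(b) Suppose that $x_0=0$. Let $\lambda_1$ be the largest eigenvalue of the integral operator on $L^2(0,T)$ with kernel $\Gamma(s,t)^2$. The autocovariance of $\sin\zeta$ is $A(s)=e^{-1}\sinh(e^{-|s|})$. Put $\kappa=\int_\mR A(s)^2\dif s$. Then
$$0<\g_c\le\frac1{\kappa\lambda_1}.$$
The lower bound is Theorem \ref{T3}(iv). For the upper bound, let $\varphi\ge0$ be a normalized eigenfunction for $\lambda_1$, and put $r_t=\theta\varphi_t\sin\otimes\sin$. As $\theta\to0$, Lemma \ref{gau}(i) gives
$$\psi(r)=\tfrac14\lambda_1\theta^2+o(\theta^2),\qquad \mE|\Pi^r_t(\sin)|^2=\lambda_1\varphi_t\theta+o(\theta).$$
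It also gives $\Psi_{t,L}(s\sin\otimes\sin)/L=\frac14\kappa_Ls^2+o(s^2)$ as $s\to0$, where $\kappa_L\to\kappa$ as $L\to\infty$. By Lemma \ref{low}, for each $L$,
$$f(\g)\ge\tfrac14\lambda_1(\g\kappa_L\lambda_1-1)\theta^2+o(\theta^2).$$
So $f(\g)>0$, and hence $r_\g\ne0$, if $\g\kappa\lambda_1>1$.

In this case the covariance $\Gamma(s,t)\,e_s\otimes e_t$ of $g(\bar X)$ determines $e$ up to one global sign. Hence every even function $F$ is identifiable. On the other hand, the law of the particle system and the data are invariant under $(X^1,\dots,X^N,Z)\mapsto-(X^1,\dots,X^N,Z)$. So $\mE[\sin X^1_T|\cY_T]=0$ for every $N$, whereas $\Pi^{r_\g}_T(\sin)$ is not constant for $\g>\g_c$. The identifiability condition in Theorem \ref{T2}(i) therefore cannot be omitted.

\section{Appendix}\label{app}

Let $Z,\check Z$ solve the fast equation with the same $W$ and with adapted measure flows $\mu,\check\mu$. It\^o's formula, $(\mathbf H_1)$, $(\mathbf H_3)$ and Young's inequality give, for $s\le t$,
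\begin{equation}\label{con}
\mE|Z_t-\check Z_t|^2\le e^{-\frac{\beta(t-s)}{2\e}}\mE|Z_s-\check Z_s|^2+C\sup_{u\in[s,t]}\mE\,\mW_1(\mu_u,\check\mu_u)^2 .
\end{equation}
For a deterministic flow with bounded first moments, It\^o's formula for $|Z_t|^4$ bounds the fourth moments uniformly in $t$ and $\e$. Taking $\e=1$, we see that $\nu^\mu$ exists, is unique and has a fourth moment, and that $\mW_2(\nu^\mu,\nu^{\mu'})\le C\mW_1(\mu,\mu')$. So $\bar b_1$ is Lipschitz.

Next, $\bar\s_1=(A^*A)^{1/2}$, where $A:\mR^n\to L^2(\Omega,\mR^n)$ is given by $Ay=\s_1^*(x,\mu,\zeta)y$ and $\zeta$ has law $\nu^\mu$. The inequality $\|(A^*A)^{1/2}-(B^*B)^{1/2}\|\le\sqrt2\|A-B\|$ of \cite{AY} shows that $\bar\s_1$ is Lipschitz. Thus \eqref{ave} has a unique solution. By $(\mathbf H_2)$, localization and the support theorem for elliptic diffusions \cite{SV}, $\bar P$ charges every ball of $\cC$.

\medskip
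{\bf Proof of Lemma \ref{dec}.} Let $\bar Z$ solve the fast equation with the flow $\bar\mu$, starting from $z_0$. On the $j$-th block, let $Z^L$ solve it with the constant measure $\bar\mu_{t_j}$, starting from an independent point with law $\nu_{t_j}$. By \eqref{con}, on this block,
$$\mE|\bar Z_t-Z^L_t|\le Ce^{-\beta(t-t_j)/(4\e)}+C\sqrt{L\e}.$$
This is (ii) with $\bar Z$ in place of $Z$. For bounded Lipschitz $G$, the variance of $\int_0^TG(t,Z^L_t)\dif t$ is $O(L\e)$, by independence of the blocks. Hence the occupation measure $\dif t\,\delta_{\bar Z_t}(\dif z)$ converges weakly in probability to $\dif t\,\nu_t(\dif z)$. By the fourth moment bound, its second moments converge as well.

Let $\tilde X^i$ solve the slow equation driven by $B^i$, with $\bar\mu,\bar Z$ in place of $\mu^N,Z$. Then $\mE\|\tilde X^i\|_\infty^4\le C$. Given $W$, these processes are independent with a common law $P^W$. We claim that $\mE\,\mW_1(P^W,\bar P)\to0$.

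Any subsequence has a further one along which the occupation measures and their second moments converge a.s. Fix such a realization. The functions $|\bar Z_t|^2$ are then uniformly integrable on $[0,T]$. So the laws $P^W$ have bounded second moments and are tight by Aldous' criterion. Let $\mathcal L_{s,z}$ and $\bar{\mathcal L}_s$ be the slow generator and the averaged generator at the measure $\bar\mu_s$. For $\varphi\in C_c^\infty(\mR^n)$ and $t\le T$,
$$\int_0^t(\mathcal L_{s,\bar Z_s}-\bar{\mathcal L}_s)\varphi(w_s)\,\dif s\to0,$$
boundedly and uniformly on compact sets of paths. Every limit of $P^W$ thus solves the martingale problem for $\bar{\mathcal L}$, and so equals $\bar P$. The moment bounds now give the claim.

Given $W$, couple each $\tilde X^i$ optimally with a process $\bar X^i$ of law $\bar P$, independently for different $i$. The $\bar X^i$ are then independent of each other, of $W$ and of the starting points of $Z^L$. By the claim and the fourth moment bounds, $\mE\|\tilde X^i-\bar X^i\|_\infty^2\to0$. The law of large numbers gives
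$$\alpha_N:=\sup_t\mE\,\mW_1\Big(\frac1N\sum_i\delta_{\tilde X^i_t},\bar\mu_t\Big)^2\to0 .$$
Put $D(t)=\mE\sup_{s\le t}|X^1_s-\tilde X^1_s|^2$. By exchangeability and \eqref{con},
$$\mE\,\mW_1(\mu^N_t,\bar\mu_t)^2+\mE|Z_t-\bar Z_t|^2\le C(D(t)+\alpha_N).$$
By $(\mathbf H_1)$, $D(t)\le C\int_0^t(D(s)+\alpha_N)\dif s$, so $D(T)\le C\alpha_N$. This proves (i), and it transfers (ii) and (iii) from $\bar Z$ to $Z$. \qed

\medskip
{\bf Proof of Lemma \ref{cav}.} Let $(\check X^i,\check Z)$ solve \eqref{sys} with $B^1$ replaced by an independent copy, and let $\check\mu^N$ be its empirical measure. Put $D(t)=\mE\sup_{s\le t}|X^2_s-\check X^2_s|^2$. We have $\mW_1(\mu^N_t,\check\mu^N_t)\le\frac1N\sum_j|X^j_t-\check X^j_t|$, and second moments are bounded. So \eqref{con} gives
$$\mE\,\mW_1(\mu^N_t,\check\mu^N_t)^2+\mE|Z_t-\check Z_t|^2\le C(N^{-2}+D(t)).$$
Gronwall's inequality then yields $D(T)\le CN^{-2}$.

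The $\s$-field $\cG^+$ is generated by an observation $O$ of $(H^2,\dots,H^M,\sqrt{\eta_N(M-1)}\,U)$. Resampling $B^1$ changes this vector by at most $CMN^{-2}\le C/N$ in mean square. The total variation distance between two shifts of white noise is at most the distance between the shifts. So the law of $(B^1,W,O)$ is within $CN^{-1/2}$ in total variation of a law under which $B^1$ is independent of $(W,O)$.

Since $\tilde X^1$ is a function of $(B^1,W)$, it follows that for bounded Lipschitz $F$,
$$\mE\big|\mE[F(\tilde X^1)-P^W(F)\,|\,\cG^+]\big|\le CN^{-1/2}.$$
By the preceding proof, $F(X^1)-F(\tilde X^1)\to0$ and $P^W(F)\to\bar P(F)$ in $L^1$. Hence $p^N(F)\to\bar P(F)$ in $L^1$. \qed

\begin{thebibliography}{99}

\bibitem{AY} H. Araki and S. Yamagami, An inequality for Hilbert-Schmidt norm, \emph{Comm. Math. Phys.} 81 (1981), 89--96.

\bibitem{BM} J. Barbier and N. Macris, The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference, arXiv:1705.02780.

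\bibitem{BP} J. Barbier and D. Panchenko, Strong replica symmetry in high-dimensional optimal Bayesian inference, arXiv:2005.03115.

\bibitem{BNP} R. Beeson, N. S. Namachchivaya and N. Perkowski, Approximation of the filter equation for multiple timescale, correlated, nonlinear systems, arXiv:2010.16401.

\bibitem{CMX} H.-B. Chen, J.-C. Mourrat and J. Xia, Statistical inference of finite-rank tensors, arXiv:2104.05360.

\bibitem{CMT} N. Chen, A. J. Majda and X. T. Tong, Information barriers for noisy Lagrangian tracers in filtering random incompressible flows, \emph{Nonlinearity} 27 (2014), 2133--2163.

\bibitem{DGW} H. Djellout, A. Guillin and L. Wu, Transportation cost-information inequalities and applications to random dynamical systems and diffusions, \emph{Ann. Probab.} 32 (2004), 2702--2732.

\bibitem{Du} T. E. Duncan, On the calculation of mutual information, \emph{SIAM J. Appl. Math.} 19 (1970), 215--220.

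\bibitem{El} R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, \emph{Probab. Theory Related Fields} 176 (2020), 737--755.

\bibitem{INPY} P. Imkeller, N. S. Namachchivaya, N. Perkowski and H. C. Yeong, Dimensional reduction in nonlinear filtering: a homogenization approach, \emph{Ann. Appl. Probab.} 23 (2013), 2290--2326.

\bibitem{Int} Interpolation is all you need: mean-field spin-glasses beyond convexity, preprint, arXiv:2612.24240.

\bibitem{KLS} M. L. Kleptsina, R. Sh. Liptser and A. P. Serebrovski, Nonlinear filtering problem with contamination, \emph{Ann. Appl. Probab.} 7 (1997), 917--934.

\bibitem{Ku} H. J. Kushner, \emph{Weak Convergence Methods and Singularly Perturbed Stochastic Control and Filtering Problems}, Birkh\"auser, 1990.

\bibitem{Mi} L. Miolane, Fundamental limits of low-rank matrix estimation: the non-symmetric case, arXiv:1702.00473.

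\bibitem{PV} E. Pardoux and A. Yu. Veretennikov, On Poisson equation and diffusion approximation 2, \emph{Ann. Probab.} 31 (2003), 1166--1192.

\bibitem{QW} H. Qiao and W. Wei, Weak approximation of nonlinear filtering for multiscale McKean-Vlasov stochastic systems, arXiv preprint, December 2022.

\bibitem{Re} G. Reeves, Information-theoretic limits for the matrix tensor product, \emph{IEEE J. Sel. Areas Inf. Theory} 1 (2020), 777--798.

\bibitem{RSX} M. R\"ockner, X. Sun and Y. Xie, Strong convergence order for slow-fast McKean-Vlasov stochastic differential equations, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 57 (2021), 547--576.

\bibitem{RR} R. Rossetti and G. Reeves, Statistical limits for finite-rank tensor estimation, arXiv:2506.06749.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, On the support of diffusion processes with applications to the strong maximum principle, \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} III (1972), 333--359.

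\end{thebibliography}

\end{document}
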